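# CADENCE: Cut Energy Determines the Communication Cost of Bounded-Staleness Aggregation in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed graph neural network (GNN) systems save communication by tolerating stale embeddings. We determine how much can be saved in the aggregation step. Workers hold the rows of an $N\times F$ matrix $H_t$ that moves by at most $s$ per epoch, and must maintain $\hat AH_t$ with root-mean-square error $\tau s$. Local computation is free and the horizon is long.

For every graph, partition and $\tau>0$, the optimal worst-case number of broadcast bits per epoch is $\Theta\big(F\sum\log(1+\sigma/\tau)\big)$, where $\sigma$ ranges over the singular values of the workers' cut blocks. The constants are absolute. For $\tau\ge1$ this is, up to constants, $F/\tau$ times a sum of nuclear norms, which we call the *cut energy*. On an arbitrary interconnect, a multiway-cut formula gives the optimal bandwidth cost up to polylogarithmic factors, provided that $\tau\ge1$ and $F$ exceeds the number of links.

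When the forward and backward maps are Lipschitz, our broadcast protocol keeps the standard $O(1/T)$ bound of exact gradient descent to within 9%. After one exact pass, it spends $O(L^2NF/\sqrt D)$ bits per epoch on aggregation, for $L$ layers and harmonic mean degree $D$.

## 1 INTRODUCTION

Full-graph training of a large GNN distributes the rows of each embedding matrix $H$ over several workers. Every layer multiplies $H$ by the normalized adjacency matrix $\hat A$, and the resulting traffic often dominates the running time [2].

Peng et al. [1] view this workload as a sequence of matrix products with slowly changing inputs. Their system SANCUS skips a worker's broadcast while its cached embeddings satisfy a staleness bound. Their cost formula depends on the number of skipped epochs, which they measure experimentally. They identify the tradeoff between running time and error as an open problem, and partitioning as future work. Later systems add pipelining, prediction and compression [3–9]. To our knowledge, none comes with a lower bound showing how much saving remains available.

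We therefore ask: *given a graph, a partition and an interconnect, what is the least communication that keeps the aggregates within a staleness bound?*

We answer for embeddings with bounded change per epoch, mean-square error, long horizons and unrestricted local computation. **Firstly**, under broadcast, each singular direction of a cut should be refreshed at a rate proportional to its singular value, up to once per epoch. Nearly exact aggregation pays for the *rank* of the cut, whereas stale aggregation pays for its *nuclear norm*. **Secondly**, on a general interconnect, two-sided cuts can underestimate the cost polynomially, and partitions into many clusters give the right formula. **Thirdly**, our protocols remain accurate when their inputs depend on their own earlier errors, so they can be used inside training. We call the resulting framework CADENCE.

Our contributions are as follows.

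**(1) Optimal Broadcast Cost.** Theorem 1 determines the cost up to absolute constants for every graph, partition and tolerance. Its lower bound covers arbitrary randomized, interactive and predictive protocols.

**(2) Arbitrary Interconnects.** Theorem 2 determines the bandwidth cost up to factors polylogarithmic in $N$, $F$ and the bandwidth ratio. It assumes staleness of at least one epoch and more features than links.

**(3) Convergence Without an Error Floor.** For Lipschitz forward and backward maps, Theorem 3 retains the step size of exact training and nearly its bound.

**(4) Consequences for System Design.** On $D$-regular graphs where at least half of each vertex's neighbors are remote, replaying historical rows is suboptimal by a factor $\Omega(\sqrt D)$ for $\tau\ge1$, whatever the trigger. The partitioning objective given by Theorem 1 is submodular and can disagree sharply with the edge cut.

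Our lower bounds concern maintaining the aggregates, the quantities controlled in [1, Lemma 1]. They do not apply to training methods that avoid maintaining them.

## 2 PRELIMINARIES

### 2.1 Distributed Aggregation

A graph convolutional layer computes $\hat AH$ and then applies row-wise operations. Backpropagation uses products of the same form. Usually $\hat A_{uv}=(d_ud_v)^{-1/2}$ for adjacent $u,v$, with self-loops included in the degrees. Our theorems need only that $\hat A$ is symmetric with operator norm $\|\hat A\|\le1$.

Worker $j\in\{1,\dots,p\}$ owns a nonempty vertex set $V_j$. For a partition $\Pi$ of the workers into *clusters*, let $B_\Pi$ be $\hat A$ with all entries inside a cluster set to zero. Then $\|B_\Pi\|\le2$. Write $B$ for the case of singleton clusters, and assume $B\ne0$. The *cut block* $C_j$ consists of the columns of $B$ indexed by $V_j$. Its singular values are $\sigma_{jk}\le1$.

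Logarithms are to base two. For a random sequence $X_1,\dots,X_T$, put
$$\Delta X_t=X_t-X_{t-1},\qquad [\![X]\!]=\Big(\frac1T\sum_{t=1}^T\mathbb E\|X_t\|_F^2\Big)^{1/2}.$$

### 2.2 Problem Definition

**Definition 1 (Bounded-Staleness Aggregation).**

**Input:** Matrices $H_1,\dots,H_T\in\mathbb R^{N\times F}$ with $H_0=0$ and $\|\Delta H_t\|_F\le s$. Each worker learns its rows of $H_t$ in epoch $t$. The matrix $\hat A$ and all parameters are common knowledge.

**Output:** In epoch $t$, each worker outputs its rows of a matrix $\hat Y_t$. For every input sequence we require
$$[\![\hat Y-\hat AH]\!]\le\tau s .$$

Embeddings that are at most $\tau$ epochs old meet this requirement, so we call $\tau$ the *staleness*. A nonzero $H_0$ is handled by aggregating it exactly once and subtracting it.

Protocols may use shared and private coins. We consider two cost models. As usual in communication complexity, silence is not a free signal in either.

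- **Broadcast.** Every bit is heard by all workers and charged once. The transcript and the shared coins determine who speaks next and when communication ends. The cost is the worst-case expected number of bits per epoch.
- **Interconnect.** The workers form a connected undirected network, and link $e$ has bandwidth $c_e\in[1,c_{\max}]$. Workers interact through writes and blocking reads on links. Thus a cluster's outputs are determined by its inputs, the coins and the strings it receives. The cost is the maximum, over inputs and links, of the expected bits per epoch on $e$ divided by $c_e$. Latency is not charged.

**Definition 2 (Cut Energy).** Let
$$\mathcal E=\sum_{j,k}\sigma_{jk}=\sum_j\|C_j\|_*,\qquad \mathcal E_\tau=\sum_{j,k}\log\Big(1+\frac{\sigma_{jk}}\tau\Big).$$
For $\tau\ge1$ we have $\mathcal E_\tau=\Theta(\mathcal E/\tau)$. As $\tau\to0$, we have $\mathcal E_\tau\sim\log(1/\tau)\sum_j\operatorname{rank}C_j$.

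**Definition 3 (Multiway Energy).** Call $R$ *feasible for* $\Pi$ if it is symmetric positive definite, block diagonal with one block per cluster, and satisfies $\|R^{-1}B_\Pi\|\le1$. Let $\operatorname{cap}(\Pi)$ be the total bandwidth of the links between clusters. Put
$$\gamma(\Pi)=\inf_{R\text{ feasible}}\operatorname{tr}R,\qquad \Phi=\max_{|\Pi|\ge2}\frac{\gamma(\Pi)}{\operatorname{cap}(\Pi)}.$$

For two clusters, $\gamma(\Pi)$ is twice the nuclear norm of the block of $\hat A$ joining them.

## 3 THE CADENCE FRAMEWORK

### 3.1 Overview

Both protocols express the embeddings in an orthonormal basis and give each coordinate its own refresh rate. The broadcast protocol makes the errors of different coordinates uncorrelated. The interconnect protocol merges traffic along a hierarchy of clusters, using filters that do not amplify earlier errors.

### 3.2 Spectral Skip-Broadcast

Worker $j$ fixes an orthonormal basis $(v_{jk})_k$ of $\mathbb R^{V_j}$, by default the right singular vectors of $C_j$. A *channel* $a=(j,k,f)$ carries the coefficient $x_a(t)$ of $v_{jk}$ in column $f$ of that worker's block of $H_t$. Its weight is $w_a=\|C_jv_{jk}\|$. Channels of weight zero are discarded. Set
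$$\theta=\frac\tau3,\quad q_a=\min\Big\{1,\frac{w_a}\theta\Big\},\quad Q=\sum_aq_a,\quad s_a=s\sqrt{\frac{q_a}Q},\quad h_a=\frac{\theta s_a}{w_a}.$$

> **Algorithm 1.** Initially every $\hat x_a=0$. In epoch $t$, after $H_t$ is determined:
>
> 1. Activate each channel $a$ independently with probability $q_a$, using fresh shared coins.
> 2. For an active channel, its owner sets $\hat x_a$ to $x_a(t)+(q_a^{-1}-1)\Delta x_a(t)$, rounded independently and without bias to an adjacent multiple of $h_a$.
> 3. The owner broadcasts the change in $\hat x_a/h_a$, which is an integer. Inactive channels keep their values.
> 4. Each worker outputs its rows of $\hat Y_t=(\hat A-B)H_t+\sum_a\hat x_a\,C_jv_{jk}\mathbf e_f^\top$.

The overshoot in Step 2 cancels, in expectation, the lag caused by skipping. Apart from rounding, this scalar recursion is that of DASHA [10] with a Bernoulli compressor.

### 3.3 Hierarchical Aggregation

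**Filters.** Let $x$ be a scalar sequence with $x_t=0$ for $t\le0$, and let $m\ge1$ be an integer period. For $km\le t<(k+1)m$, define
$$(\mathcal Ux)_t=x_{(k-1)m}+\frac{t-km+1}m\big(x_{km}-x_{(k-1)m}\big),\qquad (\mathcal Dx)_t=\frac1m\sum_{i=(k-1)m+1}^{km}x_i .$$
Each filter needs one number in epoch $km$, for $k\ge1$: a sample for $\mathcal U$ and an average for $\mathcal D$.

**Plans.** Let $J=\lceil\log(p(p^2c_{\max}+2))\rceil$. For every $\Pi$ with at least two clusters, fix a feasible $R_\Pi$ with $\operatorname{tr}R_\Pi\le2\Phi\operatorname{cap}(\Pi)$. A *plan* consists of:

- nested partitions $\Pi_0,\dots,\Pi_{J'}$ with $J'\le J$, where $\Pi_0$ consists of singletons and only $\Pi_{J'}$ has a single cluster;
- a leader in every cluster;
- a simple path from each cluster's leader to the leader of its parent.

A cluster of $\Pi_h$ places a *load* on every link of its path, equal to the trace of its block of $R_{\Pi_h}$.

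**Transfers.** In this protocol, set $\theta=\tau/(10J)$ and $\delta=\theta s/(J\sqrt{NF})$. At level $h$, use an orthonormal eigenbasis of $R_{\Pi_h}$ whose vectors are supported in single clusters. A coordinate with eigenvalue $r$ gets period $m=\lceil\theta/r\rceil$.

The operation $\mathrm{Up}_h$ applies $\mathcal U$ to every coordinate, rounding samples to the nearest multiple of $\delta/r$. It sends from child leaders to parent leaders. The operation $\mathrm{Down}_h$ applies $\mathcal D$, rounding averages to the nearest multiple of $\delta$, and sends in the opposite direction. Both transmit differences of successive rounded values as integers.

> **Algorithm 2** (one column $x$ of $H$, one plan). Write $B_h=B_{\Pi_h}$. In every epoch:
>
> 1. Put $z_0=x$, and compute $z_{h+1}=\mathrm{Up}_h(z_h)$ for $h=0,\dots,J'-1$.
> 2. Put $y_{J'}=0$, and compute $y_h=\mathrm{Down}_h\big(y_{h+1}+(B_h-B_{h+1})z_{h+1}\big)$ for $h=J'-1,\dots,0$.
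> 3. Output $(\hat A-B)x+y_0$.

The leaders at level $h$ hold their clusters' parts of $z_h$ and $y_h$. The matrix $B_h-B_{h+1}$ is block diagonal with respect to $\Pi_{h+1}$, so the product in Step 2 is local. Different columns use different plans, chosen in Lemma 2.

## 4 THEORETICAL RESULTS

Section 4.1 bounds the communication cost from both sides. Section 4.2 applies the protocols to training.

### 4.1 Communication Cost Analysis

#### 4.1.1 Proof Roadmap

- **Proposition 1** collects the standard tools.
- **Lemma 1** analyzes Algorithm 1, and **Theorem 1** shows that it is optimal.
- **Lemma 2** balances plans over the links, and **Lemma 3** analyzes Algorithm 2.
- **Lemma 4** obtains a hard input distribution by duality, and **Theorem 2** concludes.

**Proposition 1.** *The following facts are standard.*

*(a) An integer $n$ has a prefix code of length at most $2+2\log(1+|n|)$. By concavity, at most $n_0$ integers of expected total magnitude at most $n_0M$ cost $O(n_0\log(2+M))$ expected bits.*

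*(b) [15] Let $\xi\in\mathbb R^n$ have finite variance and density at most $1$. Every estimate of $\xi$ from an observation $\mathcal O$ has expected squared error at least $\frac n{18}2^{-2I(\xi;\mathcal O)/n}$. For independent $\xi_i$, we have $\sum_iI(\xi_i;\mathcal O)\le I((\xi_i)_i;\mathcal O)$.*

*(c) [16] For $0<q\le1$, the function $\|X\|_q^q=\sum_i\sigma_i(X)^q$ is subadditive.*

*(d) [17] Consider a metric $d$ on $p$ points whose nonzero distances lie in $(1,2^J]$. There are random nested partitions $\Pi_0,\dots,\Pi_J$, running from singletons to one cluster, with the following properties. Clusters of $\Pi_h$ have diameter at most $2^{h+1}$, and for all $i,j$,*
$$\mathbb E\sum_{h:\ \Pi_h\text{ separates }i,j}2^h=O(\log p)\,d(i,j).$$

Both lower bounds use the *tent* of height $m$, namely the $2m$ values $1,2,\dots,m,\dots,1,0$. Its increments have magnitude one, and its squares sum to at least $2m^3/3$.

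#### 4.1.2 Details for Broadcast

**Lemma 1.** *Run Algorithm 1 with any orthonormal bases. Let the inputs have finite second moments, and allow $H_t$ to depend on everything that precedes the coins of epoch $t$. Then*
$$[\![\hat Y-\hat AH]\!]^2\le\tau^2\Big(\tfrac23[\![\Delta H]\!]^2+\tfrac1{18}s^2\Big).$$
*The expected number of bits per epoch is $O\big((1+[\![\Delta H]\!]/s)\sum_a\log(1+w_a/\tau)\big)$.*

*Proof.* Let $e_a=\hat x_a-x_a$. Fix a channel and an epoch, and condition on the past and on $H_t$. Drop the index $a$, and write $e=e_a(t-1)$ and $\Delta=\Delta x_a(t)$.

With probability $1-q$, the new error is $e-\Delta$. With probability $q$, it is $(q^{-1}-1)\Delta$ plus centered noise of variance at most $h^2/4$. Its conditional mean is therefore $(1-q)e$. Different channels are conditionally independent, so for $a\ne b$,
$$\mathbb E[e_a(t)e_b(t)]=(1-q_a)(1-q_b)\,\mathbb E[e_a(t-1)e_b(t-1)]=0$$
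by induction. Consequently,
$$[\![\hat Y-\hat AH]\!]^2=\sum_aw_a^2[\![e_a]\!]^2. \tag{1}$$

Since $(e-\Delta)^2\le(1+q/2)e^2+(1+2/q)\Delta^2$, the conditional second moment of the new error is at most
$$\Big(1-\frac q2\Big)e^2+\frac{3(1-q)}q\Delta^2+\frac{qh^2}4 .$$
Put $\nu_a=[\![\Delta x_a]\!]$. Summing over epochs gives
$$[\![e_a]\!]^2\le\frac{6(1-q_a)}{q_a^2}\nu_a^2+\frac{h_a^2}2. \tag{2}$$
We have $w_a^2(1-q_a)/q_a^2\le\theta^2$ and $w_ah_a=\theta s_a$. Also $\sum_a\nu_a^2\le[\![\Delta H]\!]^2$ and $\sum_as_a^2=s^2$. Substituting (2) into (1) proves the error bound.

An active channel sends an unbiased rounding of $(\Delta/q-e)/h$. This integer is independent of the activation coin, and rounding preserves its mean magnitude. By (2), the time average of that mean is at most
$$1+\frac{4\nu_a}{q_ah_a}=1+4\max\{1,w_a/\theta\}\frac{\nu_a}{s_a}.$$
By Proposition 1(a) and Jensen's inequality, the channel costs $O(\log(1+w_a/\theta)+q_a\nu_a/s_a)$ bits per epoch. Cauchy–Schwarz gives $\sum_aq_a\nu_a/s_a\le Q[\![\Delta H]\!]/s$. Finally, $q_a\le\log(1+w_a/\theta)\le3\log(1+w_a/\tau)$. ∎

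**Theorem 1.** *For every $\hat A$, partition, $F$ and $\tau>0$, and all sufficiently large $T$, the optimal broadcast cost of bounded-staleness aggregation is*
$$\Theta(F\,\mathcal E_\tau),$$
*with absolute constants. The upper bound holds for every $T$. The lower bound holds even if each worker knows its entire input in advance.*

*Proof.* Lemma 1 with the singular bases gives the upper bound.

For the lower bound, scale to $s=1$. Use the singular bases, and write $\sigma_a>0$ for the weight of channel $a$. In this proof put $c_0=216^2$ and
$$q_a=\min\{1,\sigma_a/\tau\},\quad Q=\sum_aq_a,\quad m_a=\lceil c_0\tau/\sigma_a\rceil,\quad \rho_a=\sigma_am_a/\tau .$$
Then $1\le q_am_a\le2c_0$ and $\rho_a\ge\max\{c_0,\sigma_a/\tau\}$.

*The input.* Assume $T\ge2\max_am_a$. Channel $a$ runs through
$$n_a=\lfloor T/(2m_a)\rfloor\ge Tq_a/(8c_0)$$
consecutive tents of height $m_a$ and is zero afterward. Its $b$-th tent is multiplied by $\sqrt{q_a/Q}\,\xi_{ab}$, where the $\xi_{ab}$ are independent and uniform on $[-1,1]$. Channels of weight zero stay at zero. Every outcome satisfies $\|\Delta H_t\|_F\le1$.

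*The error.* Let $\mathcal O$ consist of the transcript and the shared coins. Given the shared coins, the probability of a transcript factors over the workers. Hence the workers' inputs and private coins remain independent across workers given $\mathcal O$.

A worker's output depends only on $\mathcal O$ and its own input and coins. Its expected squared error is thus at least the sum of the conditional variances of the other workers' contributions. Summing over receivers,
$$\mathbb E\|\hat Y_t-\hat AH_t\|_F^2\ge\sum_j\mathbb E\big\|C_j\big(H_{t,j}-\mathbb E[H_{t,j}\mid\mathcal O]\big)\big\|_F^2=\sum_a\sigma_a^2\,\mathbb E\operatorname{Var}(x_a(t)\mid\mathcal O),$$
where $H_{t,j}$ is worker $j$'s block.

Let $I_{ab}=I(\xi_{ab};\mathcal O)$ and $u_{ab}=\rho_a^22^{-2I_{ab}}$. Summing over epochs and using Proposition 1(b),
$$\tau^2T\ge\sum_{a,b}\sigma_a^2\,\frac{q_a}Q\cdot\frac{2m_a^3}3\cdot\frac{2^{-2I_{ab}}}{18}\ge\frac{\tau^2}{27Q}\sum_{a,b}u_{ab}.$$

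*The information.* There are at least $TQ/(8c_0)$ pairs $(a,b)$. The average of $u_{ab}$ is therefore at most $216c_0=c_0^{3/2}$. Since $I_{ab}=\log\rho_a-\frac12\log u_{ab}$, Jensen's inequality gives
$$\sum_{a,b}I_{ab}\ge\sum_{a,b}\Big(\log\rho_a-\tfrac34\log c_0\Big)\ge\frac14\sum_an_a\log\rho_a\ge\frac T{32c_0}\sum_aq_a\log\rho_a .$$
Checking the cases $\sigma_a\le\tau$ and $\sigma_a>\tau$ shows that $q_a\log\rho_a\ge\frac12\log(1+\sigma_a/\tau)$.

The left side is at most the entropy of the transcript given the shared coins, which is at most its expected length. The cost is therefore at least $F\mathcal E_\tau/(64c_0)$. ∎

#### 4.1.3 Details for Interconnects

The next lemma follows Räcke's reduction from congestion to tree embeddings [18].

**Lemma 2.** *If $F$ exceeds the number of links, plans can be assigned to the $F$ columns so that every link $e$ has total load $O(F\Phi c_e\log p)$.*

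*Proof.* We first find a distribution on plans with expected load $O(\Phi c_e\log p)$ on every link. There are finitely many plans. By the minimax theorem, it suffices to take lengths $\ell_e\ge0$ with $\sum_ec_e\ell_e=1$ and find one plan with $\sum_e\ell_e\operatorname{load}(e)=O(\Phi\log p)$.

Let $\bar c=\sum_ec_e\le p^2c_{\max}$ and $\ell'_e=2+\bar c\,\ell_e$. Then $\sum_ec_e\ell'_e=3\bar c$, and all nonzero shortest-path distances under $\ell'$ lie in $[2,2^J]$. Proposition 1(d) supplies a hierarchy with
$$\sum_h2^h\operatorname{cap}(\Pi_h)=O(\bar c\log p).$$
Truncate it at its first one-cluster level, choose any leaders, and use shortest paths. Then
$$\bar c\sum_e\ell_e\operatorname{load}(e)\le\sum_e\ell'_e\operatorname{load}(e)\le\sum_h2^{h+2}\cdot2\Phi\operatorname{cap}(\Pi_h)=O(\bar c\,\Phi\log p).$$

By Carathéodory's theorem and the assumption on $F$, the distribution can be supported on at most $F$ plans. Allow a plan of probability $\mu$ up to $\lfloor2F\mu\rfloor$ columns. This provides at least $F$ places, and the total load is at most $2F$ times the expected load. ∎

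**Lemma 3.** *Run Algorithm 2 with the plans of Lemma 2 on any inputs with finite second moments. Then $[\![\hat Y-\hat AH]\!]\le\frac\tau2([\![\Delta H]\!]+s)$. The expected number of bits per epoch on link $e$ is*
$$O\Big(\big(1+[\![\Delta H]\!]/s\big)\,\frac{F\Phi c_e}\tau\log^3(NFc_{\max})\Big).$$

*Proof.* The filter $\mathcal D$ is a block average followed by a delay, and $\Delta\mathcal U=\mathcal D\Delta$. Hence
$$[\![\mathcal Dx]\!]\le[\![x]\!],\qquad[\![\Delta\mathcal Ux]\!]\le[\![\Delta x]\!]. \tag{3}$$
Both filters output a convex combination of values at most $2m-2$ epochs old. Their error at time $t$ is at most $\sum_{i=0}^{2m-3}|\Delta x_{t-i}|$. Since $m-1\le\theta/r$,
$$[\![\mathcal Ux-x]\!],\ [\![\mathcal Dx-x]\!]\le\frac{2\theta}r[\![\Delta x]\!]. \tag{4}$$

*The error.* Fix a column $x$ and put $\nu=[\![\Delta x]\!]+s/\sqrt F$. Rounding in $\mathrm{Up}_h$ changes a coordinate by at most $\delta/(2r)$, and its increment by at most $\delta/(rm)\le\delta/\theta$. By (3), each level increases $[\![\Delta z_h]\!]$ by at most $\sqrt N\delta/\theta=s/(J\sqrt F)$. Thus $[\![\Delta z_h]\!]\le\nu$ for all $h$.

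Let $d_h=y_h-B_hz_h$, so that $d_{J'}=0$. The input to $\mathrm{Down}_h$ equals $B_hz_{h+1}+d_{h+1}$. With $\mathcal D$ acting coordinatewise,
$$d_h=(\mathcal D-I)B_hz_{h+1}+B_h(z_{h+1}-z_h)+\mathcal Dd_{h+1}+\text{rounding}.$$
Write $R=R_{\Pi_h}$. By symmetry, $\|B_hR^{-1}\|=\|R^{-1}B_h\|\le1$. We bound the four terms in the norm $[\![\cdot]\!]$.

- By (4), the first is at most $2\theta[\![R^{-1}B_h\Delta z_{h+1}]\!]\le2\theta\nu$.
- By (4), the second is at most $[\![R(z_{h+1}-z_h)]\!]\le2\theta\nu+\delta\sqrt N/2$.
- By (3), the third is at most $[\![d_{h+1}]\!]$.
- The fourth is at most $\delta\sqrt N/2$.

Since $\delta\sqrt N\le\theta\nu$, we obtain $[\![d_h]\!]\le5J\theta\nu=\tau\nu/2$ for all $h$. The output error is $d_0$. Summing squares over columns proves the first claim.

*The bits.* A coordinate with eigenvalue $r$ sends at most $n_0=Tr/\theta$ integers in each direction. Upward, their expected total magnitude is at most $n_0+T\nu r/\delta$.

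Downward, the coordinate is a sum $\alpha+\beta$, coming from $B_hz_{h+1}$ and $d_{h+1}$. These satisfy $[\![\Delta\alpha]\!]\le r\nu$ and $[\![\beta]\!]\le5J\theta\nu$. The total variation of the block averages is at most $\sum_t|\Delta\alpha_t|+\frac2m\sum_t|\beta_t|$, whose expectation is at most $11JT\nu r$.

In both directions, the expected total magnitude is therefore at most $n_0(1+11J^2\sqrt{NF}\,\nu/s)$. By Proposition 1(a), a unit of load costs
$$O\Big(\frac J\tau\big(1+[\![\Delta H]\!]/s\big)\log(NFc_{\max})\Big)$$
bits per epoch. Lemma 2 completes the proof. ∎

For a cluster $S\in\Pi$, let $B_S$ denote its block of rows of $B_\Pi$.

**Lemma 4.** *For every $\Pi$ there is $X\in\mathbb R^{N\times N}$ with $\|X\|_F=1$ and $\sum_{S\in\Pi}\|B_SX\|_{2/3}^{2/3}\ge\gamma(\Pi)^{2/3}$.*

*Proof.* We may assume $B_\Pi\neq0$. For block-diagonal $M\succ0$ and for $\Sigma\succeq0$ of trace one, let
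$$\Psi(M,\Sigma)=2\operatorname{tr}M^{-1/2}+\operatorname{tr}(MB_\Pi\Sigma B_\Pi^\top).$$
This is convex in $M$ and linear in $\Sigma$, which ranges over a compact convex set. Sion's theorem [20] gives $\inf_M\max_\Sigma\Psi=\max_\Sigma\inf_M\Psi$.

Write $M=R^{-2}$. The matrix $\|R^{-1}B_\Pi\|\,R$ is feasible, so the AM–GM inequality gives
$$\max_\Sigma\Psi=2\operatorname{tr}R+\|R^{-1}B_\Pi\|^2\ge3\big(\|R^{-1}B_\Pi\|\operatorname{tr}R\big)^{2/3}\ge3\gamma(\Pi)^{2/3}.$$
For fixed $\Sigma$, take the blocks $M_S=(B_S\Sigma B_S^\top+\epsilon I)^{-2/3}$ and let $\epsilon\to0$. This shows that $\inf_M\Psi\le3\sum_S\operatorname{tr}(B_S\Sigma B_S^\top)^{1/3}$. Now take $X=\Sigma^{1/2}$ for a maximizing $\Sigma$. ∎

**Theorem 2.** *For every $\hat A$, partition and interconnect, let $\mathrm{OPT}$ be the optimal cost of bounded-staleness aggregation.*

1. *If $F$ exceeds the number of links, then $\mathrm{OPT}=O\big(\frac{F\Phi}\tau\log^3(NFc_{\max})\big)$, and a deterministic protocol attains this bound.*
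2. *If $\tau\ge1$ and $T$ is sufficiently large, then $\mathrm{OPT}=\Omega\big(\frac{F\Phi}{\tau\log^{3/2}N}\big)$. This holds even for randomized protocols in which each worker knows its input in advance.*

*Proof.* Part 1 follows from Lemma 3. For Part 2, scale to $s=1$. Fix $\Pi$ attaining $\Phi$, write $\gamma=\gamma(\Pi)$, and take $X$ from Lemma 4.

*Senders and receivers.* Declare each cluster a sender or a receiver by an independent fair coin. Let $P$ be the coordinate projection onto the senders' vertices. The columns of $B_S$ belonging to $S$ vanish, so $B_SPX$ does not depend on the role of $S$.

The matrices $B_SPX$ and $B_S(I-P)X$ have the same distribution and sum to $B_SX$. By Proposition 1(c), some choice of roles therefore satisfies
$$\sum_{S\text{ receiver}}\|B_SPX\|_{2/3}^{2/3}\ge\gamma^{2/3}/4 .$$

Pool the singular values of these matrices as $\lambda_1\ge\lambda_2\ge\cdots$. There are at most $N$ of them, and $\sum_i\lambda_i^2\le\|B_\Pi PX\|_F^2\le4$. Choose $n$ maximizing $n\lambda_n^{2/3}$. Comparison with the harmonic series gives
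$$n^{3/2}\lambda_n\ge\frac{\gamma}{8(1+\ln N)^{3/2}},\qquad\text{and also}\qquad\sqrt n\,\lambda_n\le2. \tag{5}$$
Let $n_S$ count those of the first $n$ values that belong to $S$. Ignore receivers with $n_S=0$.

*The input.* Put $m=\lceil30\tau/(\sqrt n\lambda_n)\rceil$. Because $\tau\ge1$, (5) gives $m\le60\tau/(\sqrt n\lambda_n)$. For $T\ge2m$, use $k=\lfloor T/(2m)\rfloor\ge T/(4m)$ consecutive tents of height $m$, followed by zeros.

Multiply the $b$-th tent by $PXG_b/\sqrt{2F}$. Here the $G_b$ are independent standard Gaussian $N\times F$ matrices, each conditioned on $\|XG_b\|_F^2\le2F$. Every outcome satisfies $\|\Delta H_t\|_F\le1$, and all receivers have zero input.

*The information.* Let $\xi_{Sb}\in\mathbb R^{n_SF}$ list the coefficients of $G_b$ along the $n_S$ selected right singular vectors of $B_SPX$. The conditioning event has probability at least $1/2$ by Markov's inequality. So $\xi_{Sb}$ has density at most $2(2\pi)^{-n_SF/2}\le1$.

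Let $\mathcal O_S$ consist of all coins and the strings that $S$ receives from outside. Put $I_{Sb}=I(\xi_{Sb};\mathcal O_S)$ and $I_{\rm tot}=\sum_{S,b}I_{Sb}$.

Cluster $S$ must approximate $B_SH_t$ from $\mathcal O_S$. Projecting its output on the selected left singular vectors and rescaling gives an estimate of $\xi_{Sb}$. Proposition 1(b) and Jensen's inequality yield
$$\tau^2T\ge\frac{2m^3}3\cdot\frac{\lambda_n^2}{2F}\sum_{S,b}\frac{n_SF}{18}\,2^{-2I_{Sb}/(n_SF)}\ge\frac{Tm^2n\lambda_n^2}{216}\,2^{-2I_{\rm tot}/(nFk)} .$$
Since $m^2n\lambda_n^2\ge900\tau^2$, we must have
$$I_{\rm tot}\ge nFk\ge\frac{TFn^{3/2}\lambda_n}{240\,\tau}. \tag{6}$$

For each $S$, the sum $\sum_bI_{Sb}$ is at most the entropy of its received strings. A binary string of expected length $l$ has entropy at most $2l+1$. Hence
$$I_{\rm tot}\le2T\cdot\text{cost}\cdot\operatorname{cap}(\Pi)+p^2 .$$
Combining this with (5) and (6) proves Part 2 for large $T$. ∎

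### 4.2 Convergence Analysis

We describe one gradient evaluation as a program with $K$ aggregations. An $L$-layer graph convolutional network has $K\le2L$.

**Assumption 1.** The gradient of the loss $\mathcal L$ is computed by
$$Z^k=\varphi_k(W;Y^1,\dots,Y^{k-1}),\qquad Y^k=\hat AZ^k\in\mathbb R^{N\times F}\qquad(1\le k\le K),$$
followed by $\nabla\mathcal L(W)=Z^{K+1}=\varphi_{K+1}(W;Y^1,\dots,Y^K)$. For $k\le K$, each worker computes its rows of $\varphi_k$ from $W$ and its own rows of the $Y^i$. The last map is a sum of local terms, combined by AllReduce. There are constants $a_k>0$ and $b_{ki}\ge0$ such that, for all arguments,
$$\|\varphi_k(W;Y)-\varphi_k(W';Y')\|_F\le a_k\|W-W'\|_F+\sum_{i<k}b_{ki}\|Y^i-Y'^i\|_F .$$

This holds for smooth activations and losses when the weights have a bounded parametrization with bounded first and second derivatives, and the aggregates are clipped to the range of their exact values. It excludes ReLU.

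Put $\Lambda_k=a_k+\sum_{i<k}b_{ki}\Lambda_i$ and $\Lambda=\Lambda_{K+1}$. Then $\nabla\mathcal L$ is $\Lambda$-Lipschitz. Let $\Gamma>0$ be an upper bound on $\mathcal L(W_0)-\inf\mathcal L$. Exact gradient descent with step $1/\Lambda$ has the standard bound $2\Lambda\Gamma/T$ on its average squared gradient norm.

**Theorem 3.** *Under Assumption 1, make one exact pass at $W_0$ and set $W_1=W_0$. Thereafter replace the $k$-th aggregation by its own copy of Algorithm 1, with*
$$\tau=\frac1{10K},\qquad s=\Lambda_k\sqrt{\frac{2\Gamma}{\Lambda T}}.$$
*Update $W_{t+1}=W_t-\hat g_t/\Lambda$, where $\hat g_t$ is the resulting gradient estimate. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(W_t)\|_F^2\le1.09\cdot\frac{2\Lambda\Gamma}T .$$
*With the singular bases, the expected traffic is $O(K^2F\mathcal E)$ bits per epoch, excluding the initial pass and the weight AllReduce. If $F$ exceeds the number of links, Algorithm 2 gives the same convergence bound at interconnect cost $O(K^2F\Phi\log^3(NFc_{\max}))$, with the same exclusions.*

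*Proof.* Hats denote computed values, and $Z^k_t$ denotes the exact value at $W_t$. Put
$$G=\sqrt{2\Lambda\Gamma/T},\qquad s_0=G/\Lambda,\qquad\omega=[\![\Delta W]\!]+s_0,\qquad\kappa=1+2\tau,$$
and let $\chi_k=[\![\Delta\hat Z^k]\!]+\Lambda_ks_0$. Lemma 1, or Lemma 3, gives $[\![\hat Y^k-\hat A\hat Z^k]\!]\le\tau\chi_k$. This error vanishes at time zero, so
$$[\![\Delta\hat Y^k]\!]+\Lambda_ks_0\le\kappa\chi_k .$$
Assumption 1 now gives $\chi_k\le a_k\omega+\kappa\sum_{i<k}b_{ki}\chi_i$. By induction,
$$\chi_k\le\kappa^{k-1}\Lambda_k\omega. \tag{7}$$

Next, $\epsilon_k=[\![\hat Z^k-Z^k]\!]$ satisfies $\epsilon_k\le\sum_{i<k}b_{ki}(\epsilon_i+\tau\chi_i)$. Using (7) and the identity $\frac12(\kappa^{i-1}-1)+\tau\kappa^{i-1}=\frac12(\kappa^i-1)$, induction gives
$$\epsilon_k\le\tfrac12(\kappa^{k-1}-1)\Lambda_k\omega .$$
Since $\kappa^K\le e^{1/5}$, the gradient error $\epsilon=\epsilon_{K+1}$ is at most $\Lambda\omega/8$.

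Let $g=[\![\nabla\mathcal L(W)]\!]$. The update rule gives $\Lambda\omega\le g+\epsilon+G$, and so $\epsilon\le(g+G)/7$. Smoothness gives
$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\frac{\|\nabla\mathcal L(W_t)\|_F^2-\|\hat g_t-\nabla\mathcal L(W_t)\|_F^2}{2\Lambda}.$$
Summing over epochs, $g^2-G^2\le\epsilon^2\le(g+G)^2/49$. Therefore $g\le\frac{25}{24}G$, which proves the convergence bound.

It follows that $\omega=O(s_0)$, so (7) gives $[\![\Delta\hat Z^k]\!]=O(\Lambda_ks_0)$. Applying Lemma 1 or Lemma 3 to each of the $K$ copies proves the cost bounds. ∎

## 5 CONSEQUENCES

We derive answers to four design questions. We report no experiments. Sections 5.1–5.3 use the usual normalization of $\hat A$.

### 5.1 High Degree Lowers the Cost

Let $D$ be the harmonic mean of the degrees. The inequality $2/(d_ud_v)\le d_u^{-2}+d_v^{-2}$ gives $\|\hat A\|_F^2\le\sum_u1/d_u=N/D$. Therefore
$$\mathcal E\le\sum_u\|B\mathbf e_u\|\le\sqrt N\,\|\hat A\|_F\le N/\sqrt D .$$
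By Lemma 1, Algorithm 1 in the *standard basis* already costs $O(NF/(\tau\sqrt D))$ bits per epoch, on every partition. In Theorem 3 this becomes $O(L^2NF/\sqrt D)$.

This version needs no singular vectors, and receivers add each message directly to their aggregates. Apart from graph data, worker $j$ stores $O(|V_j|F)$ numbers per aggregation and no remote embeddings.

### 5.2 No Trigger Makes Replay Optimal

A *replay protocol* broadcasts rows at times of its choosing and aggregates the last broadcast copy of each remote row. This includes all three staleness rules of [1].

**Proposition 2.** *Let the graph be $D$-regular, with at least half of every vertex's neighbors on other workers. On some input, a replay protocol of staleness $\tau$ broadcasts at least $NT/(4\tau+1)-N$ rows in expectation.*

*Proof.* Take $s=1$ and let every entry of $H_t$ equal $t/\sqrt{NF}$. If $\alpha_t$ is the vector of row ages, the error is $\|B\alpha_t\|/\sqrt N\ge\mathbf 1^\top B\alpha_t/N$. This is at least half the mean age.

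If $n$ rows are broadcast, the $N(T+1)$ vertex–epoch pairs split into at most $n+N$ runs with ages $0,1,2,\dots$. By convexity, the mean age is at least $\frac12\big(N(T+1)/(n+N)-1\big)$. Its expectation is at most $2\tau$, and Jensen's inequality gives the claim. ∎

For $\tau\ge1$ and large $T$, replay thus sends $\Omega(NF/\tau)$ words per epoch, while Algorithm 1 sends $O(NF/(\tau\sqrt D))$ bits.

### 5.3 Cut Energy Is the Partitioning Objective

By Theorem 1, a partition for broadcast should minimize $\sum_jf(V_j)$, where $f(S)=\sum_k\ln(1+\sigma_k(\hat A_{S,S^c})/\tau)$.

**Proposition 3.** *The function $f$ is symmetric and submodular.*

*Proof.* Symmetry follows from that of $\hat A$. For submodularity we use the entropy argument for relay-network cuts [21]. Let $\xi,\zeta$ be independent standard Gaussian vectors and let $u>0$. The joint entropy of the pairs $(\xi_v,(\hat A\xi)_v/u+\zeta_v)$ for $v\in S$ is submodular in $S$. Up to a constant multiple of $|S|$, it equals $\frac12\sum_k\ln(1+\sigma_k(\hat A_{S,S^c})^2/u^2)$. Now integrate using
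$$\ln\Big(1+\frac\sigma\tau\Big)=\frac1\pi\int_0^\infty\ln\Big(1+\frac{\sigma^2}{u^2}\Big)\frac{\tau\,du}{\tau^2+u^2}.\qquad∎$$

Edge counts can rank partitions incorrectly. Take four groups of $n$ vertices, with $n$ a large power of two. Join groups 1–2 and 3–4 completely. Join groups 1–3 and 2–4 according to the positive entries of the Sylvester Hadamard matrix. All degrees are $\Theta(n)$.

The split $\{1,3\}\mid\{2,4\}$ cuts $2n^2$ edges. Its cut blocks have rank two, so $\mathcal E\le4$. The split $\{1,2\}\mid\{3,4\}$ cuts only $n(n+1)$ edges. It has $\mathcal E=\Theta(\sqrt n)$, because the Hadamard matrix has nuclear norm $n^{3/2}$.

### 5.4 Two-Sided Cuts Miss the Bottleneck

Give each worker one vertex, and let the interconnect be a star with unit bandwidths. Let $\hat A$ have entry $(p-1)^{-1/2}$ between the hub and each leaf, and zeros elsewhere.

A two-sided cut separating $k$ leaves from the hub has $\gamma/\operatorname{cap}=2/\sqrt{k(p-1)}$. For the singleton partition, feasibility requires $\sum_{\text{leaves}}r_i^{-2}\le p-1$, which forces $\sum_ir_i\ge p-1$. Hence $\Phi\ge1$, exceeding every two-sided ratio by a factor $\Omega(\sqrt p)$. The gap arises because all receivers share one error budget.

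## 6 RELATED WORK

**Staleness in Distributed GNNs.** CAGNET [2] analyzes exact distributed aggregation. Our problem comes from the matrix formulation and the bounded embedding staleness of SANCUS [1]. That paper states an $O(T^{-1/2})$ convergence rate. We do not rely on it, since its proof drops the inner product of the gradient with the staleness error, which can have either sign.

PipeGCN [3] and DIGEST [4] analyze delayed embeddings. SAT [5] and SNI-GNN [6] predict embeddings. Other work uses adaptive caching and quantization [7], variable compression [8], or moving averages [9]. These papers analyze particular algorithms. Our lower bounds cover all protocols for Definition 1, although prediction may help on narrower classes of trajectories, such as the smooth ones assumed in [6].

**Compression and Tracking.** MARINA [11] and DASHA [10] compress increments without bias and obtain a square-root saving when averaging over workers. Algorithm 1 builds on this mechanism. Importance sampling by singular values, smoothness matrices or adjacency columns appears in [12–14]. Distributed monitoring has nearly tight bounds for counts and frequency statistics [22, 23]. The nuclear norm also governs a lower bound for private linear queries [26], and our information arguments use classical rate–distortion tools [15]. What Theorem 1 adds is a matching characterization for every matrix, partition and tolerance.

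**Communication on General Networks.** Lemma 2 adapts [17, 18]. The upward and downward passes follow the pattern of the fast multipole method [19], and distributing feature columns appears in P3 [27]. Topology-dependent bounds are known for specific functions [24] and for decentralized optimization [25]. We know of no earlier counterpart of the multiway formula in Theorem 2.

## 7 CONCLUSION

For embeddings with bounded change per epoch, the cut spectrum determines the long-run, worst-case broadcast cost of stale aggregation up to absolute constants. A multiway version determines the bandwidth cost on any interconnect up to polylogarithmic factors, when $\tau\ge1$ and features outnumber links. With Lipschitz forward and backward maps, the protocols preserve the convergence rate of exact training.

The optimal protocols may use dense bases and substantial local computation. It remains open whether sparse operations can attain the same bounds on every graph, and what the interconnect cost is when $F$ is small.
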